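\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\ett}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short convergence proof for generalized Sinkhorn iterations
using conservation of mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal mass transport costs can serve as priors in inverse problems, provided
that their proximal operators can be evaluated. For the entropy regularized
cost, Karlsson and Ringh gave a Sinkhorn-type iteration for this task and proved
that it converges to the dual optimum at a locally q-linear rate. In this work
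we give a short, self-contained proof of their theorem. Conservation of mass
shows in one line that the iteration maps an explicit orthant into itself, and
on this orthant it is a contraction. Banach's fixed point theorem then yields
existence, uniqueness, convergence, and the rate together, with no Hessian,
coercivity estimate, or compactness argument. The q-linear estimate holds from
the first iterate, with an explicit factor that does not depend on the cost
matrix.
\end{abstract}

\section{Introduction}

Optimal mass transport compares two distributions by the cost of moving one onto
the other, which makes it a natural way to describe deformations in imaging.
With an entropy term added, large transport problems can be solved by Sinkhorn
iterations \cite{cuturi,sinkhorn}, and similar iterations apply when a marginal
is penalized instead of prescribed \cite{chizat,kr,peyre}.

A quadratic penalty corresponds to the proximal operator of the transport cost,
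which is what splitting methods for inverse problems require. Karlsson and Ringh
\cite{kr} expressed the iteration for this case in terms of the Wright $\omega$
function. Their main theorem \cite[Section~3.3]{kr} states that the iterates
converge to the solution of the dual problem, and that the rate is locally
q-linear. Their proof combines a study of the dual objective with two general
theorems on block-coordinate methods \cite{bertsekas,bezdek}.

Another line of work treats Sinkhorn-type iterations as contractions. This goes
back to Franklin and Lorenz \cite{franklin} for prescribed marginals. For
Kullback--Leibler penalties, Chizat, Peyr\'e, Schmitzer, and Vialard
\cite{chizat} gave a very short proof in the Thompson metric, that is, in the
maximum norm of the dual variables. Closest to the present work is that of
S\'ejourn\'e, Feydy, Vialard, Trouv\'e, and Peyr\'e \cite{sejourne}. They write
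each update as a nonexpansive map followed by a scalar function, reduce
convergence to compactness of the iterates, and obtain a linear rate when the
scalar function contracts on compact sets.

In this work we take that decomposition from \cite{chizat,sejourne} and remove
the need for compactness. For the quadratic penalty the scalar function
contracts on every half-line bounded above, so a one-sided bound on the iterates
is enough. Such a bound is immediate, since no point can receive more than the
total mass. This observation is our contribution. It reduces the theorem of
\cite{kr}, including the existence and uniqueness of the optimum, to two lines
of inequalities and Banach's theorem.

Section~\ref{sec:background} recalls the problem and the iteration.
Section~\ref{sec:main} states the theorem, and Section~\ref{sec:conclusions}
concludes. The complete proof is in Appendix~\ref{app:main}.
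Appendix~\ref{app:connection} compares it with earlier proofs, and
Appendix~\ref{app:norms} proves a supplement on other norms that the theorem
does not rely on.

\subsection{Notation}
The symbols $\odot$ and $./$ stand for elementwise product and quotient. Scalar
functions and inequalities act on vectors and matrices element by element. We
write $\ett$ for a vector of ones, $[u]_j$ for the $j$th element of $u$, and
$\|u\|_\infty=\max_j|[u]_j|$.

\section{Background}\label{sec:background}

\subsection{The optimal mass transport cost and its proximal operator}
Throughout, we fix $\epsilon,\sigma>0$, a cost matrix
$C=[c_{ij}]\in\mR^{n_0\times n_1}$, a vector $\mu_0\in\mR^{n_0}$ with $\mu_0>0$,
and an arbitrary vector $\mu_1\in\mR^{n_1}$. Positivity of $\mu_0$ is also
assumed in \cite{kr}, and is needed for the iteration to be defined. No
condition is placed on the sign or the mass of $\mu_1$.

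The entropy regularized transport cost is
\[
T_\epsilon(\mu_0,\mu)=
\min_{\substack{M\ge0\\ M\ett=\mu_0,\ M^T\ett=\mu}}\;
\sum_{i,j}\big(c_{ij}m_{ij}+\epsilon(m_{ij}\log m_{ij}-m_{ij}+1)\big),
\]
and its proximal operator is
\[
\Prox^\sigma_{T_\epsilon(\mu_0,\cdot)}(\mu_1)
=\argmin_\mu\;T_\epsilon(\mu_0,\mu)+\frac1{2\sigma}\|\mu-\mu_1\|_2^2 .
\]
With $K=\exp(-C/\epsilon)$, the associated dual problem in \cite{kr} is
\begin{equation}\label{eq:dual}
\max_{\lambda_0,\lambda_1}\;
\lambda_0^T\mu_0+\lambda_1^T\Big(\mu_1-\frac\sigma2\lambda_1\Big)
-\epsilon\exp(\lambda_0/\epsilon)^TK\exp(\lambda_1/\epsilon)+\epsilon n_0n_1 .
\end{equation}
The theorem concerns \eqref{eq:dual} alone, and we will not use any duality
result.

\subsection{Generalized Sinkhorn iterations}
The Wright function $\omega:\mR\to(0,\infty)$ is the inverse of the increasing
bijection $s\mapsto s+\log s$. Starting from any $\lambda_1^0\in\mR^{n_1}$,
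Algorithm~1 of \cite{kr} computes, for $k=1,2,\ldots$,
\begin{subequations}\label{eq:alg}
\begin{align}
\lambda_0^k&=\epsilon\log\big(\mu_0./(K\exp(\lambda_1^{k-1}/\epsilon))\big),
\label{eq:alg_a}\\
\lambda_1^k&=\frac{\mu_1}{\sigma}-\epsilon\,\omega\Big(
\frac{\mu_1}{\sigma\epsilon}+\log\big(K^T\exp(\lambda_0^k/\epsilon)\big)
-\log(\sigma\epsilon)\Big).\label{eq:alg_b}
\end{align}
\end{subequations}
If an initial $\lambda_0$ is given instead, one application of
\eqref{eq:alg_b} produces $\lambda_1^0$. We write
$\lambda^k=(\lambda_0^k,\lambda_1^k)$.

\section{The dual problem and convergence of the iterations}\label{sec:main}

Apart from the function $\omega$, both updates in \eqref{eq:alg} are
nonexpansive in the maximum norm. The slope $\omega'=\omega/(1+\omega)$ is less
than one, but it tends to one as $\omega\to\infty$. All that is needed is
therefore an upper bound on the values of $\omega$, which are the elements of
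$(\mu_1-\sigma\lambda_1^k)/(\sigma\epsilon)$. The update \eqref{eq:alg_a}
provides one, because it resets the total mass of the transference plan to
$\ett^T\mu_0$. This gives the theorem of Karlsson and Ringh in the following
global form.

\begin{theorem}\label{thm:main}
The dual problem \eqref{eq:dual} has a unique optimal solution
$\lambda^*=(\lambda_0^*,\lambda_1^*)$. Given any $\lambda_1^0\in\mR^{n_1}$, let
\begin{equation}\label{eq:q}
m=\max\Big\{\ett^T\mu_0,\ \max_j\,[\mu_1-\sigma\lambda_1^0]_j\Big\},
\qquad q=\frac{m}{m+\sigma\epsilon}<1 .
\end{equation}
Then the iterates \eqref{eq:alg} satisfy
\begin{equation}\label{eq:rate}
\|\lambda^{k+1}-\lambda^*\|_\infty\le q\,\|\lambda^k-\lambda^*\|_\infty
\qquad\text{for all }k\ge1 .
\end{equation}
In particular, they converge to $\lambda^*$, and the convergence is q-linear.
\end{theorem}

\noindent{\bf Proof:} Deferred to Appendix~\ref{app:main}.\hfill$\square$

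\begin{remark}
If $\mu_0$ and $\mu_1$ are probability vectors and $\lambda_1^0=0$, then
$q=1/(1+\sigma\epsilon)$, whatever the cost matrix and the dimensions.
\end{remark}

The statement in \cite{kr} does not name a norm, and Theorem~\ref{thm:main}
establishes it in the maximum norm. For general sequences, q-linear convergence
depends on the norm. As a supplement, we note that for these iterates the
asymptotic rate does not.

\begin{proposition}\label{prp:norms}
Unless $\lambda^k=\lambda^*$ for all large $k$, there is an $r\in[0,q]$ such
that $\|\lambda^{k+1}-\lambda^*\|/\|\lambda^k-\lambda^*\|\to r$ for every norm
$\|\cdot\|$ on $\mR^{n_0+n_1}$.
\end{proposition}

\noindent{\bf Proof:} Deferred to Appendix~\ref{app:norms}.\hfill$\square$

\section{Concluding remarks and further directions}\label{sec:conclusions}

The iteration \eqref{eq:alg} is a contraction on an orthant determined by the
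total mass and the starting point, and this accounts for both parts of the
theorem in \cite{kr}. The factor $q$ is close to one when $\sigma\epsilon$ is
small compared with the mass, and Remark~\ref{rem:sharp} shows that this cannot
be avoided in general. Since $q$ is known in advance, \eqref{eq:rate} and the
triangle inequality give the computable bound
\[
\|\lambda^{k}-\lambda^*\|_\infty\le
\Big(1+\frac{m}{\sigma\epsilon}\Big)\|\lambda^{k+1}-\lambda^k\|_\infty .
\]
It would be of interest to use this as a stopping rule when the proximal
operator is evaluated inexactly inside a splitting method.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use Banach's fixed point theorem: if a map from a nonempty closed subset of
$\mR^n$ into itself has Lipschitz constant less than one in some norm, then it
has exactly one fixed point.

\medskip\noindent\emph{Optimal solutions are fixed points.}
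To absorb the constants, set
\[
x=\frac{\lambda_0}{\epsilon},\qquad
y=\frac{\mu_1-\sigma\lambda_1}{\sigma\epsilon},\qquad
a=\frac{\mu_0}{\sigma\epsilon},\qquad
B=\frac{K\diag(e^{\mu_1/(\sigma\epsilon)})}{\sigma\epsilon}>0 .
\]
Then \eqref{eq:alg} reads $x^k=F(y^{k-1})$, $y^k=G(x^k)$, where
\[
F(y)=\log a-\log(Be^{-y}),\qquad G(x)=\omega\big(\log(B^Te^x)\big).
\]
The objective in \eqref{eq:dual} is a sum of concave terms, and its gradient
with respect to $(\lambda_0,\lambda_1)$ is
\[
\sigma\epsilon\,\big(a-e^x\odot(Be^{-y}),\;\;y-e^{-y}\odot(B^Te^x)\big).
\]
So a point is optimal if and only if this vanishes, that is, if and only if
$x=F(y)$ and $y=G(x)$.

\medskip\noindent\emph{An invariant orthant.}
Let $R\ge\ett^Ta$ and $S_R=\{y\in\mR^{n_1}:y\le R\ett\}$. If $y\in S_R$ and
$x=F(y)$, then $e^x\odot(Be^{-y})=a$, and hence for every $j$
\begin{equation}\label{eq:mass}
e^{-R}\,[B^Te^x]_j\;\le\;(e^{-y})^TB^Te^x\;=\;\ett^Ta\;\le\;R .
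\end{equation}
Thus $0<[G(x)]_j\le\omega(R+\log R)=R$, so $G\circ F$ maps $S_R$ into itself.

\medskip\noindent\emph{Contraction.}
For any matrix $A>0$ the map $u\mapsto\log(Ae^u)$ is nonexpansive in the maximum
norm, since $\|u-u'\|_\infty=\delta$ implies
$e^{-\delta}Ae^{u'}\le Ae^u\le e^{\delta}Ae^{u'}$. Moreover, $s+\log s$ has
slope at least $1+1/R$ on $(0,R]$. Therefore, for $y,y'\in S_R$, $x=F(y)$, and
$x'=F(y')$,
\begin{equation}\label{eq:contraction}
\Big(1+\frac1R\Big)\|G(x)-G(x')\|_\infty
\le\|\log(B^Te^x)-\log(B^Te^{x'})\|_\infty
\le\|x-x'\|_\infty\le\|y-y'\|_\infty .
\end{equation}
By Banach's theorem, $G\circ F$ has exactly one fixed point in $S_R$. The sets
$S_R$ increase to $\mR^{n_1}$, so this point $y^*$ is the same for all
$R\ge\ett^Ta$ and is the only fixed point. Together with $x^*=F(y^*)$, it gives
the unique optimal solution $\lambda^*$.

Finally, take $R=m/(\sigma\epsilon)$. Then $1+1/R=1/q$, and $y^0$, hence every
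$y^k$, lies in $S_R$. Applying \eqref{eq:contraction} to $y^{k-1}$ and $y^*$ and
multiplying by $\epsilon$ gives
\[
q^{-1}\|\lambda_1^k-\lambda_1^*\|_\infty
\le\|\lambda_0^k-\lambda_0^*\|_\infty
\le\|\lambda_1^{k-1}-\lambda_1^*\|_\infty,\qquad k\ge1 .
\]
Chaining these inequalities for $k$ and $k+1$ shows that the error in each block
at step $k+1$ is at most $q$ times its error at step $k$. This proves
\eqref{eq:rate}.\hfill$\square$

\begin{remark}\label{rem:sharp}
At step $k$, the first inequality in \eqref{eq:contraction} holds with $R$
replaced by the largest element of $y^k$ and $y^*$. Hence \eqref{eq:rate} also
holds with factors that tend to
\[
\frac{\|\mu^*\|_\infty}{\|\mu^*\|_\infty+\sigma\epsilon},
\qquad\text{where }\mu^*=\mu_1-\sigma\lambda_1^* .
\]
Neither this limit nor $q$ can be lowered in general. Indeed, for $n_1=1$ we
have $y^k=\omega(y^{k-1}+\log\ett^Ta)$, $y^*=\ett^Ta$, and
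$x^k-x^*=(y^{k-1}-y^*)\ett$. If $y^0<y^*$, the ratio of successive errors tends
to $y^*/(1+y^*)$, which equals both constants.
\end{remark}

\section{Connection with earlier convergence proofs}\label{app:connection}

The proof in \cite[Appendix~B]{kr} identifies \eqref{eq:alg} with
block-coordinate ascent and shows by diagonal dominance that the Hessian of the
objective is negative definite. It then uses boundedness of the superlevel sets,
a theorem on limit points of coordinate ascent
\cite[Proposition~2.7.1]{bertsekas}, and a theorem on its local rate
\cite[Theorem~2.2]{bezdek}. Of these steps, Appendix~\ref{app:main} keeps only
the computation of the gradient.

For Kullback--Leibler penalties \cite{chizat}, the scalar function in the update
is multiplication by a constant less than one, so the iteration contracts on the
whole space. That argument does not cover \eqref{eq:alg}: in the example of
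Remark~\ref{rem:sharp}, the slope of $G\circ F$ tends to one as $y\to\infty$.

The approach of \cite[Theorem~1 and Proposition~9]{sejourne} does allow scalar
functions of this kind, and it covers general measures and many penalties that
we do not consider. The estimate \eqref{eq:contraction} is an instance of the
mechanism used there. That approach needs a separate proof that the iterates
stay in a compact set \cite[Sections~3.3.3 and~3.3.4]{sejourne}, and the
contraction factor then depends on this set. In finite dimensions one could
instead first prove, by coercivity, that \eqref{eq:dual} has a maximizer, and
then bound the iterates by their distance to it. In either version, this
preliminary stage is replaced here by the single line \eqref{eq:mass}. The set
$S_R$ is unbounded, the objective function is never estimated, the existence of
the optimum is a conclusion, and the factor is read off from the data.

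\section{Proof of Proposition \ref{prp:norms}}\label{app:norms}

We adapt the classical fact that the ratios of successive norms in the power
method for a symmetric matrix are nondecreasing. In the notation of
Appendix~\ref{app:main}, let $d_k=x^k-x^*$. If some $d_k$ is zero, then the
iterates equal $\lambda^*$ from that step on, so assume that none is. With
$P=\diag(e^{x^*})B\diag(e^{-y^*})$, differentiation gives
\[
F'(y^*)=\diag(a)^{-1}P,\qquad G'(x^*)=\diag(\ett+y^*)^{-1}P^T .
\]
Hence $J=F'(y^*)G'(x^*)$ is self-adjoint and positive semidefinite for the inner
product $\langle u,v\rangle=u^T\diag(a)v$, whose norm we denote by $|\cdot|$.
By smoothness $d_{k+1}=Jd_k+O(|d_k|^2)$, and by Theorem~\ref{thm:main}
$|d_k|=O(q^k)$. Setting $v_k=d_k/|d_k|$ and $r_k=|d_{k+1}|/|d_k|$, we get
\begin{equation}\label{eq:power}
Jv_k=r_kv_{k+1}+O(q^k).
\end{equation}
In particular $r_k$ is bounded. Inserting \eqref{eq:power} into
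$\langle Jv_k,v_{k+1}\rangle=\langle v_k,Jv_{k+1}\rangle$ gives
$r_k=r_{k+1}\langle v_k,v_{k+2}\rangle+O(q^k)$, that is,
\[
r_{k+1}-r_k=\tfrac12\,r_{k+1}|v_{k+2}-v_k|^2+O(q^k).
\]
So $r_k$ is nondecreasing up to summable errors, and it converges to some
$r\ge0$. The same identity then shows that $r(v_{k+2}-v_k)\to0$, and applying
\eqref{eq:power} twice gives $(J^2-r^2I)v_k\to0$. Expand $v_k$ in an orthonormal
eigenbasis of $J$. As the eigenvalues are nonnegative, every component with
eigenvalue different from $r$ tends to zero. Thus $(J-rI)v_k\to0$, and
$d_{k+1}=rd_k+o(|d_k|)$.

Since $\lambda^k-\lambda^*=\epsilon\,(d_k,-G'(x^*)d_k)+o(|d_k|)$, it follows
that, in any norm,
\[
\lambda^{k+1}-\lambda^*=r(\lambda^k-\lambda^*)+o(\|\lambda^k-\lambda^*\|).
\]
The ratio of successive errors therefore tends to $r$, and \eqref{eq:rate} gives
$r\le q$.\hfill$\square$

\end{document}
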